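# A Short Proof of the Sample Complexity Lower Bound for Safe Multi-Agent Action Model Learning

Claude

*Autonomous unpublished manuscript*

**Background:** A learned action model is safe if every step it allows behaves as predicted in the real domain. Mordoch et al. (2026) showed that learning such a model from concurrent executions can take a number of trajectories exponential in the number of agents acting together.

**Objectives:** We seek a simpler proof of their lower bound that keeps its dependence on every parameter.

**Methods:** We write a joint action into the initial state, using fluents that never change, so that no other action is ever applicable. All problems can then share one goal, and the analysis needs only one binomial random variable.

**Results:** With $k$ agents, $N_A$ actions per agent, $N_F$ fluents, and $\kappa$ agents acting at a time, a safe learner needs at least $\frac{1}{15\epsilon}\big(N_F N_A^{\kappa}\binom{k}{\kappa}+\ln\frac1\delta\big)$ trajectories. The original hypothesis $N_F\ge 2kN_A$ is weakened to $N_F\ge 2k\lceil\log_2(N_A+1)\rceil$.

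**Conclusions:** The bound follows from one short lemma and two elementary inequalities. It also holds in domains with exponentially more actions than fluents.

## 1 Introduction

Planning for a team of agents requires the preconditions and effects of their actions. When these are learned from observed executions, concurrency hides who did what. If several agents act together and a fluent becomes true, any of them may be responsible. A *safe* learner may not guess, since all plans built from its output must work.

Mordoch et al. (2026, Theorem 4.8) quantified the cost of this ambiguity. For $N_A\ge2$, $N_F\ge 2kN_A$, and $0<\epsilon,\delta<1/4$, they showed that a safe learner needs

$$
\Omega\left(\frac1\epsilon\left(N_F N_A^{\kappa}\binom{k}{\kappa}+\log\frac1\delta\right)\right)
$$

trajectories to solve a $1-\epsilon$ fraction of the problems with confidence $1-\delta$, even if at most $\kappa$ agents are observed acting at once. Their proof marks each executed action with a dedicated fluent and designs goals that force a plan to use a prescribed set of actions. It then estimates how many distinct problems a sample contains.

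**This paper proves the same bound with a simpler domain and a shorter count.** We let the initial state decide which actions are available, so no argument about what a goal forces a plan to do is needed. The domain also uses fewer auxiliary fluents, which gives a stronger theorem at no extra cost. The whole proof is in Section 4 and relies on no outside result except Markov's inequality. Section 5 compares it with the original.

## 2 Background and Related Work

We use the propositional case of the multi-agent formalism of Mordoch et al. (2026). A *state* assigns a truth value to each fluent. Each agent has its own set of actions. An *action model* $M$ gives every action a set of precondition literals and a set of effect literals. A *problem* consists of an initial state and a goal, which is a set of literals.

A *joint action* is a set $c$ of actions, at most one per agent. The remaining agents perform *NO-OP*.

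**Definition 2.1 (Legal triplet).** A triplet $\langle s,c,s'\rangle$ is *legal* in $M$ if the preconditions of all actions in $c$ hold in $s$, and $s'$ is obtained from $s$ by applying all their effects.

A *trajectory* is a chain of triplets, and it is legal if each of them is. It *solves* a problem if it leads from the initial state to a state satisfying the goal. A problem is *solvable* in $M$ if some legal trajectory solves it.

### 2.1 Safe Action Model Learning

Stern and Juba (2017) introduced safe action model learning. For one agent in a propositional domain, the SAM algorithm achieves accuracy $\epsilon$ and confidence $1-\delta$ from $m\ge\frac1\epsilon\big((2\ln 3)N_FN_A+\ln\frac1\delta\big)$ trajectories (Juba, Le, and Stern 2021, Theorem 5). That work also uses the principle that a safe learner must respect every model consistent with its observations. Aineto and Scala (2024) develop this principle using version spaces. They express safety as containment between sets of transitions, as we do.

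### 2.2 Lower Bounds

The only earlier proof of the multi-agent bound known to us is that of Mordoch et al. (2026). We keep two of its ideas: *flag* fluents that every action sets, and an alternative model in which one set of actions fails to set one flag. Mordoch, Scala, et al. (2024, Theorem 4.4) gave a related bound for conditional effects, also using goals to force the choice of action.

Our counting follows the classical PAC lower bounds. Spreading probability $\Theta(\epsilon)$ over many hard examples and counting the hard draws is due to Ehrenfeucht et al. (1989). The $\log(1/\delta)$ argument appears in Blumer et al. (1989). Mordoch, Scala, et al. (2024) sketch such a count for their setting.

Restricting actions through preconditions that never change is a standard modeling device; see, e.g., Gösgens, Jansen, and Geffner (2024). Our contribution is to build the hard domain around this device.

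## 3 Problem Definition

The learner knows the fluents, the agents, and the action names. It also knows that the real action model belongs to a family $\mathcal M$. We identify its output with the set of triplets that it allows a planner to use. This covers per-agent models, models with macro actions, and models over whole joint actions.

**Definition 3.1 (Safe learner).** An output is *safe* w.r.t. $M$ if all its triplets are legal in $M$. A learner is *safe* if, for every $M\in\mathcal M$, its output is safe w.r.t. $M$ whenever its input trajectories are legal in $M$.

An output *enables solving* a problem if some chain of its triplets solves it. Thus, an output that is safe w.r.t. $M$ enables solving only problems that are solvable in $M$. This is the only consequence of safety that we use.

Let $D$ be a distribution over problems solvable in the real model, and let $T(\Pi)$ be a distribution over legal trajectories solving $\Pi$. The learner receives $m$ independent trajectories, each obtained by drawing $\Pi$ from $D$ and then drawing from $T(\Pi)$.

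**Definition 3.2 (Sample complexity).** The learner *succeeds* if its output enables solving a problem drawn from $D$ with probability at least $1-\epsilon$. The *sample complexity* is the least $m$ for which some safe learner succeeds with probability at least $1-\delta$, for every real model in $\mathcal M$ and every $D$ and $T$.

**Assumptions.** Trajectories are fully observed. The learner may be randomized and has unlimited running time. As in Mordoch et al. (2026), concurrent actions must not conflict: their preconditions are jointly consistent, their effects are jointly consistent, and no effect of one contradicts a precondition of another.

## 4 The Register Domain

Fix integers $N_A\ge1$, $1\le\kappa\le k$, and $N_F\ge2k\lceil\log_2(N_A+1)\rceil$, and reals $0<\epsilon,\delta<1/4$. Let $C$ be the set of joint actions of size exactly $\kappa$, so that $|C|=N_A^\kappa\binom k\kappa$.

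**Fluents.** Each agent has a *register* of $\lceil\log_2(N_A+1)\rceil$ fluents, which names in binary one of its actions or *NO-OP*. The other fluents, at least $N_F/2$ in number, are *flags*. We write $[c,Z]$ for the state whose registers name the joint action $c$ and whose set of false flags is $Z$.

**Action Models.** In the real model $M^*$, the precondition of an action is that its agent's register names it. Its effect is to make every flag true.

For $c\in C$ and a flag $f$, let $M_{c,f}$ be $M^*$ with $f$ removed from the effects of the actions in $c$. The family $\mathcal M$ consists of $M^*$ and all the models $M_{c,f}$. Concurrent actions never conflict, since agents read separate registers and only make flags true.

**Problems and Trajectories.** The goal is always that all flags be true, so we identify a problem with its initial state. To draw a problem $[c,Z]$ from $D$, choose $c\in C$ uniformly. Independently, let $Z$ consist of one uniformly chosen flag with probability $2\epsilon$, and be empty otherwise. The trajectory that $T$ assigns to this problem is

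$$
\big\langle\,[c,Z],\ c,\ [c,\emptyset]\,\big\rangle,
$$

which is legal in $M^*$.

Call a problem *hard* if $Z\neq\emptyset$. There are $n\ge N_F|C|/2$ hard problems, each of probability $2\epsilon/n$.

**Example 4.1.** Take three agents with one action each, $a_1,a_2,a_3$, and let $\kappa=2$. Suppose the learner has seen both $\{a_1,a_3\}$ and $\{a_2,a_3\}$ turn $f$ from false to true. It is still possible that only $a_3$ sets $f$. In the problem $[\{a_1,a_2\},\{f\}]$ the registers exclude $a_3$, so no plan can be guaranteed to work.

### 4.1 Theoretical Analysis

#### 4.1.1 Safety

**Lemma 4.2.** *The output of a safe learner enables solving a hard problem only if the trajectory of that problem is in the sample.*

*Proof.* Suppose the trajectory of $[c,\{f\}]$ is not in the sample, and consider $M_{c,f}$.

Every sampled trajectory $\langle[c',Z],c',[c',\emptyset]\rangle$ is legal in this model. If $f\notin Z$, then $f$ is already true and the removed effects make no difference. If $Z=\{f\}$, then $c'\ne c$. Since $|c'|=|c|$, some action of $c'$ lies outside $c$ and still sets $f$.

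The output is therefore safe w.r.t. $M_{c,f}$. But $[c,\{f\}]$ is unsolvable in $M_{c,f}$: the registers never change, so only actions of $c$ are ever applicable, and none of them sets $f$. ∎

#### 4.1.2 Sample Complexity

**Theorem 4.3.** *Let $N_A\ge1$, $1\le\kappa\le k$, $N_F\ge2k\lceil\log_2(N_A+1)\rceil$, and $0<\epsilon,\delta<1/4$. The family $\mathcal M$ above has $k$ agents, $N_A$ actions per agent, and $N_F$ fluents, and exactly $\kappa$ agents act in each observed step. Any safe learner that succeeds on $M^*$, $D$, and $T$ with probability at least $1-\delta$ needs*

$$
m\ \ge\ \frac{1}{15\epsilon}\left(N_FN_A^\kappa\binom k\kappa+\ln\frac1\delta\right)
$$

*trajectories.*

*Proof.* Let $X\sim\mathrm{Bin}(m,2\epsilon)$ be the number of hard problems drawn, counting repetitions. The hard problems are equally likely and have total probability $2\epsilon$, so a successful output enables solving at least half of them. By Lemma 4.2, success requires $X\ge n/2$. Hence

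$$
\frac34\le\Pr[X\ge n/2]\le\frac{4\epsilon m}{n}
\qquad\text{and}\qquad
\delta\ge\Pr[X=0]=(1-2\epsilon)^m\ge e^{-4\epsilon m}.
$$

The first chain uses Markov's inequality. The second uses $1-x\ge e^{-2x}$ for $0\le x\le1/2$. They give $N_F|C|\le2n\le11\epsilon m$ and $\ln\frac1\delta\le4\epsilon m$, respectively. Adding these proves the theorem. ∎

Since $\lceil\log_2(N_A+1)\rceil\le N_A$, Theorem 4.3 contains Theorem 4.8 of Mordoch et al. (2026), whose proof also takes $\kappa\ge1$. If $\kappa>k$ is allowed in their statement, the binomial coefficient vanishes and the remaining term follows from the case $\kappa=k$.

For $k=1$, Theorem 4.3 matches the upper bound for SAM in Section 2.1 up to a constant factor. Mordoch et al. (2026) obtained this optimality for $N_F\ge2N_A$. It now follows for all $N_F\ge2\lceil\log_2(N_A+1)\rceil$.

## 5 Discussion: Comparison with the Original Proof

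**Controlling the Plans.** The original domain has one irreversible marker fluent per action. Each hard goal demands $\kappa$ markers and forbids the rest, and one argues that every solution uses all the matching actions and no others. A second kind of problem, with an empty goal and a *NO-OP* trajectory, carries the remaining probability.

Here there is one goal and one formula for all trajectories, and the restriction to the actions of $c$ is just their precondition. This also explains the weaker hypothesis. Markers must record an arbitrary set of executed actions, whereas a register names only one action.

**Counting the Observations.** The original proof bounds the chance of missing a given hard problem and sums over problems. It applies Markov's inequality to the number of distinct problems observed, applies it again to the number of hard draws, and combines the two events. Counting with repetitions, as in the classical PAC argument, replaces these steps with one application of Markov's inequality. The same variable $X$ gives the confidence term.

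This count also avoids two numerical slips in the published argument. There, an event is shown to have probability below $2/3$, and the factor $2/3$ is then used for its complement, where only $1/3$ has been established. Also, the inequality $(1-8\epsilon)^{\frac1\epsilon\ln\frac1\delta}>\delta$ used there goes the other way for $\epsilon\le1/8$. Theorem 4.3 confirms that the stated asymptotic bound is unaffected.

## 6 Conclusion and Future Work

We gave a short, self-contained proof of the lower bound of Mordoch et al. (2026), under a weaker hypothesis on the number of fluents. Once the initial state names the only available actions, a safe learner can solve only the hard problems it has already seen, and it remains only to count hard draws.

The argument uses joint actions of a single size, so that none contains another. A natural next question is how the worst-case sample complexity behaves, up to constant factors, when joint actions of many sizes are observed.
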